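\documentclass[a4paper,11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage[T1]{fontenc}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\tset}{\mathbb{T}}
\newcommand{\zset}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cor}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title[Learned potentials for large systems and long times]{Convergence rates for learned potentials in molecular dynamics, uniform in system size and polynomial in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a lattice of particles with a local many-body potential that is typical for a Gaussian measure of finite smoothness. Any approximation of this potential with test error $\epsilon$, once filtered and completed by untrained random Fourier features, gives Hamiltonian correlation observables with error $\mathcal O(T^5\epsilon^\theta)$ up to time $T\ge\log(1/\epsilon)$, for an explicit $\theta>0$. The bound is uniform in the number of particles and assumes neither ergodicity nor hyperbolicity. It holds at every temperature for trajectories started from the true Gibbs density, and at high temperature for the learned density as well. For Verlet dynamics polynomially many features suffice. The proof rests on a concentration inequality, and on the fact that the particles in a light cone visit only a small part of the space of atomic environments.
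\end{abstract}

\maketitle

\section{Neural network approximations of large Hamiltonian systems}

Machine-learned potentials \cite{behler,gap} are fitted on small systems and then used to compute correlation functions and transport coefficients of large systems over long times. Huang, Plech\'a\v{c}, Sandberg and Szepessy \cite{hpss} proved a convergence rate for such correlation functions, for a fixed system and a fixed time. Their constant contains the derivative of the flow, which in a chaotic system grows like $e^{Ct}$. For a potential with error $\epsilon$, estimates of this kind stop at times of order $\log(1/\epsilon)$. Here we reach times that are a power of $1/\epsilon$, with constants independent of the number of particles.

We study $n=L^3$ particles of unit mass, indexed by $\mathbb L=(\zset/L\zset)^3$. Particle $i$ has momentum $p_i\in\rset^3$ and displacement $x_i\in\tset^3$, where $\tset=\rset/2\pi\zset$. The periodicity replaces the confining potential of \cite{hpss}, and Lebesgue measure on tori is normalized to have mass one. For lattice sites $|i|$ is the maximum norm. Fix a finite set $\Lambda\subset\zset^3$ containing $0$, let $d=\max(1,\operatorname{diam}\Lambda)$, and assume $L>2d$. The \emph{environment} of particle $i$ is
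\[
y_i=y_i(x):=(x_{i+a})_{a\in\Lambda}\in\tset^D,\qquad D:=3|\Lambda| .
\]
A site potential $v\in C^2(\tset^D)$ defines the Hamiltonian system
\begin{equation}\label{ham}
\dot x_t=p_t,\qquad \dot p_t=-\nabla V(x_t),\qquad V(x):=\sum_{i\in\mathbb L}v\big(y_i(x)\big).
\end{equation}
We write $z=(x,p)$, denote the solution by $z^v_t(z_0)$, and let $\mu_v\propto e^{-\beta(|p|^2/2+V(x))}$ be the Gibbs probability density at inverse temperature $\beta>0$.

An \emph{observable of range $T$} is a real function $A$ of the variables $\big(x_i,p_i,\nabla v(y_i)\big)_{|i|\le T}$, with indices read modulo $L$, that is bounded by one and has Lipschitz constant one for the maximum of the distances between the variables. Its value at $z$ is written $A_v(z)$. For two such observables and two site potentials, set
\begin{equation}\label{obs}
\Cor_{\bar v|v}(t):=\int A_{\bar v}\big(z^{\bar v}_t(z_0)\big)\,B_{\bar v}(z_0)\,\mu_v(z_0)\dd z_0,
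\qquad \Cor_v:=\Cor_{v|v}.
\end{equation}
If $v$ is the true potential, then $\Cor_v$ is the true correlation function and $\Cor_{\bar v}$ is that of the model $\bar v$. The function $\Cor_{\bar v|v}$ uses the dynamics of the model and the true equilibrium. It separates the dynamical error from the static one, which near a phase transition need not be small uniformly in $n$.

\medskip
By a Gaussian field with spectrum $(\lambda_\omega)_{\omega\in\zset^D}$ we mean the real centered Gaussian field on $\tset^D$ with covariance $\sum_\omega\lambda_\omega e^{\ii\omega\cdot(y-y')}$. Fix $\sigma>0$ and an integer $s\ge D+3$, and let $\gamma$ be the law on $C^2(\tset^D)$ of the field with spectrum
\[
\lambda_\omega:=\sigma^2\langle\omega\rangle^{-2s},\qquad \langle\omega\rangle:=(1+|\omega|^2)^{1/2}.
\]
This measure says which potentials are typical. Gaussian laws for the site potential are also the basis of the method in \cite{gap}. By the Cameron--Martin theorem, the null sets of $\gamma$ are invariant under translation by smooth functions. Statements about almost every $v$ therefore apply to any smooth model plus a random many-body term of arbitrarily small amplitude $\sigma$. The same $v$ acts at all sites, so \eqref{ham} has no spatial disorder.

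Let $\tilde v$ be a trained approximation, obtained by any method, with
\begin{equation}\label{test}
\|\tilde v-v\|_{L^2(\tset^D)}\le\epsilon .
\end{equation}
Section~\ref{sec_train} relates \eqref{test} to the usual energy and force test errors. Put
\begin{equation}\label{qb}
q_\omega:=\frac{\lambda_\omega}{\lambda_\omega+\epsilon^2},\qquad b_\omega:=\lambda_\omega(1-q_\omega^2)=\epsilon^2q_\omega+\epsilon^2q_\omega^2 .
\end{equation}
Let $Q$ be the operator that multiplies Fourier coefficients by $q_\omega$, and let $g$ be a newly sampled Gaussian field with spectrum $(b_\omega)$. The \emph{completion} of $\tilde v$ is
\begin{equation}\label{completion}
\bar v:=Q\tilde v+g .
\end{equation}
It keeps the frequencies that are resolved at accuracy $\epsilon$ and fills in the others at random. The field $g$ is the infinite width limit of the untrained random feature network
\begin{equation}\label{gK}
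g_K(y):=\sum_{k=1}^K\Big(\frac{b_{\omega_k}}{K\rho(\omega_k)}\Big)^{1/2}\big(\eta_k\cos(\omega_k\cdot y)+\eta_k'\sin(\omega_k\cdot y)\big),
\qquad \rho(\omega)\propto\frac{\langle\omega\rangle^{-D}}{\log^2(2+|\omega|)},
\end{equation}
where the $\omega_k$ have the law $\rho$ on $\zset^D$, the $\eta_k,\eta_k'$ are standard normal, and all are independent.

\medskip
Throughout, $R>0$ is fixed, and $C,c$ are positive constants depending only on $\Lambda,s,\sigma,\beta,R$. We write
\[
\theta:=\frac{D-2}{2s},\qquad \epsilon_*:=e^{-(\log\epsilon)^2}.
\]
Note that $\epsilon_*$ tends to zero faster than every power of $\epsilon$. Our main result is the following.

\begin{theorem}\label{thm}
Let $0<\epsilon\le1/3$ and $T\ge\log(1/\epsilon)$, and let $A,B$ be observables of range $T$. There is a set $\mathcal E\subset C^2(\tset^D)$ with $\gamma(\mathcal E)\le C\epsilon_*$ and the following property. Let $v\notin\mathcal E$ satisfy $\|v\|_{C^2}\le R$, and let $\bar v$ be either
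\begin{description}
\item[{\rm (a)}] any potential outside $\mathcal E$ with $\|\bar v-v\|_{L^2}\le\epsilon$, or
\item[{\rm (b)}] the completion \eqref{completion} of any $\tilde v$ that satisfies \eqref{test}.
\end{description}
Then, always in case {\rm(a)} and with probability at least $1-C\epsilon_*$ in case {\rm(b)}, the following bounds hold for all $L$ and all $t\in[0,T]$:
\begin{align}
|\Cor_v(t)-\Cor_{\bar v|v}(t)|&\le C\,T^5\epsilon^\theta, \label{main1}\\
|\Cor_v(t)-\Cor_{\bar v}(t)|&\le C\,T^5\epsilon^\theta\qquad\text{if }\beta|\Lambda|^2\|v\|_{L^\infty}\le\tfrac12, \label{main2}\\
|\Cor_v(t)-\Cor_{\bar v}(t)|&\le C\,n\,T\,\epsilon^\theta\log(1/\epsilon). \label{main3}
\end{align}
\end{theorem}

The bounds \eqref{main1} and \eqref{main3} hold at every temperature. The error tends to zero up to times $o(\epsilon^{-\theta/5})$ uniformly in $n$, and for a fixed system the bound grows linearly in time. For $s=D+3$ the exponent $\theta$ approaches $1/2$ as the environment grows.

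The second theorem concerns a finite network, a finite time step and finite precision. The Verlet dynamics with step $h>0$ is free motion interrupted by the kicks $p\mapsto p-h\nabla V(x)$ at the times $(k+\frac12)h$, $k=0,1,\dots$. Let $\Cor^h_v(t)$ be $\Cor_v(t)$ computed with this dynamics, as in an ab initio simulation. Let $\bar\Cor^h_K(t)$ be the same quantity with $\nabla v(y)$ replaced, in the kicks and in the observables, by
\[
\nabla(Q\tilde v+g_K)([y]).
\]
Here $[y]$ rounds each coordinate to a multiple of $2\pi/\Omega$, and $\Omega:=\lceil e^{C_1T}\rceil$ for a constant $C_1\ge1$ fixed in the proof. Thus the network reads $\mathcal O(T)$ digits of its input. If $\tilde v$ is a Fourier network with $K$ nodes, then $Q\tilde v+g_K$ is one with $2K$ nodes.

\begin{theorem}\label{thm_finite}
Let $\epsilon,T,A,B$ be as in Theorem~\ref{thm}, and let $0<h\le cT^{-6}$ and $t\in[0,T]$. There is a set $\mathcal E$ with $\gamma(\mathcal E)\le C\epsilon_*$ such that for every $v\notin\mathcal E$ with $\|v\|_{C^2}\le R$, every $\tilde v$ that satisfies \eqref{test}, and all $L$ and $K$,
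\begin{equation}\label{main4}
\big(\E\,|\Cor^h_v(t)-\bar\Cor^h_K(t)|^2\big)^{1/2}\le C\,T^5\epsilon^\theta+C\,(T/h)^5K^{-1/4},
\end{equation}
where the expectation is over $g_K$. Under the temperature condition in \eqref{main2}, the bound also holds when the network dynamics is started from $\mu_{Q\tilde v}$ instead of $\mu_v$.
\end{theorem}

The closest earlier result is \cite{hpss}, which gives the error $\mathcal O((K^{-1}+J^{-1/2})^{1/2})$ for $K$ nodes and $J$ data points at fixed $n$ and $t$. Whether averages can be stable when trajectories are not is the subject of van Kampen's objection to linear response theory \cite{kampen}. Tupper \cite[Section 4.1]{tupper} identifies the long-time comparison of dynamical averages for two nearby Hamiltonians as a major obstacle to justifying molecular dynamics. For uniformly hyperbolic systems, shadowing controls ergodic averages \cite{reich}. We know of no earlier bound for general interacting lattices that is both polynomial in time and uniform in size. Failures of learned potentials with small test error are documented numerically in \cite{fu}, and worst-case examples for Langevin sampling are constructed in \cite{ananth}.

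Our approach is to treat $\Cor_v(t)$ as a function of $v$ and to measure changes of $v$ by the size of their support in $\tset^D$. In this sense $\Cor_v(t)$ is stable with a polynomial constant, and concentration of measure shows that it hardly depends on the unresolved part of $v$. Self-averaging caused by the thinness of particle paths is known for weak random media \cite{kesten,bal}. Here the medium is the space of environments, which all particles share, and no weak coupling limit is taken. The completion \eqref{completion} is a posterior sample for the observation ``$\tilde v$ plus white noise of size $\epsilon$''. Hiding an arbitrary small error under such noise is the Gaussian mechanism of differential privacy \cite{dwork}.

Section~\ref{sec_tools} presents the tools, Section~\ref{sec_appl} gives applications to training and to transport coefficients, and Section~\ref{sec_proof} contains the proofs. Remark~\ref{rem_scope} lists what the theorems leave open.

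\section{Overview of the tools used in the proofs}\label{sec_tools}

\subsection{The probability to visit a small cube}
Consider a finite system with Hamiltonian $H=|p|^2/2+V(x)$ and Gibbs density $\mu$, evolving by the exact flow or by the Verlet dynamics. In both cases $\dot x=p$, and $z_0\mapsto z_\tau$ preserves Lebesgue measure. For $T\ge1$ let
\begin{equation}\label{Sset}
\mathcal S:=\Big\{z_0:\ \sup_{0\le\tau\le T}|H(z_\tau)-H(z_0)|\le1\Big\}.
\end{equation}
For the exact flow this is the whole phase space.

Let $U\subset\tset^D$ be a closed cube of side $\ell\le1$. Choose a smooth $\chi$ with values in $[0,1]$ that equals one on $U$, is supported in a cube of side $2\ell$, and has $|\nabla\chi|\le C/\ell$. If $y_i(x_\tau)\in U$ for some $\tau\le T$, then
\[
1\le\chi\big(y_i(x_0)\big)+\int_0^T\big|\nabla\chi\big(y_i(x_\tau)\big)\big|\,\big|(p_{\tau,i+a})_{a\in\Lambda}\big|\dd\tau .
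\]
Integrate this over $\mathcal S$, use that $\mu(z_0)\le e^\beta\mu(z_\tau)$ there, and change variables from $z_0$ to $z_\tau$. Under $\mu$ the momenta are Gaussian and independent of the positions. Hence, if $y_i$ has a density bounded by $C$ under $\mu$,
\begin{equation}\label{hit}
\mu\big(\mathcal S\cap\{y_i(x_\tau)\in U\text{ for some }\tau\le T\}\big)\le C\,T\ell^{D-1}.
\end{equation}
A path whose environments avoid $U$ is not affected at all by a change of $v$ in $U$. In a system with $N$ environments, such a change therefore moves a correlation function by $\mathcal O(NT\ell^{D-1})$, however unstable the flow is.

\subsection{Concentration for the unresolved part of the potential}
From now on $\ell:=\epsilon^{1/s}$, so that $\epsilon^\theta=\ell^{D/2-1}$, and $w$ is the Gaussian field with spectrum
\[
\epsilon^2q_\omega=(\lambda_\omega^{-1}+\epsilon^{-2})^{-1}.
\]
The next theorem says that $w$ behaves like $\ell^{-D}$ independent pieces, one for each cube of side $\ell$.

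\begin{theorem}\label{thm_conc}
Let $F:C^2(\tset^D)\to\rset$ be bounded and Borel. Assume that $|F(v)-F(v')|\le\delta$ whenever $v-v'$ is supported in a closed cube of side $\ell$. Then for every $u\in C^2(\tset^D)$ and $k\ge1$,
\[
\big(\E\,|F(u+w)-\E F(u+w)|^k\big)^{1/k}\le C\sqrt k\,\delta\,\ell^{-D/2}.
\]
\end{theorem}

This is a bounded differences inequality, which we derive from the Brascamp--Lieb inequality. Related inequalities for random fields appear in \cite{duerinckx,caputo}. With $\delta=CNT\ell^{D-1}$ it gives fluctuations of size $NT\epsilon^\theta$.

Uniformity in $n$ requires more, since in a very large system some environment always visits $U$. We confine the dynamics to a cube of $\mathcal O(T^3)$ sites and freeze the particles outside it. This raises two difficulties. First, partly frozen environments have no density, so \eqref{hit} fails for them. We give them an auxiliary potential $u$ that is independent of $w$. Second, at low temperature we have no control of how the law of the frozen positions depends on $v$. We only know that its density is at most $e^{CT^2}$, and we absorb this factor by taking $k$ of order $T^2$ in Theorem~\ref{thm_conc}.

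\subsection{Finitely many random features}
A simulation evaluates the network at points that depend on its earlier values. The following theorem allows for this dependence.

\begin{theorem}\label{thm_query}
Let $\Omega\ge1/\epsilon\ge3$ be an integer. Consider a deterministic measurable procedure that evaluates the gradient of a field at no more than $m$ points of the grid $(2\pi/\Omega)\zset^D\subset\tset^D$, each point chosen as a function of the earlier values. The laws of its output for the fields $g$ and $g_K$ differ in total variation by at most
\[
C\,m^2(\log\Omega)^{3/2}K^{-1/2}+\Omega^{-1}.
\]
\end{theorem}

The proof uses the leverage score method of \cite{avron} and a known translation argument for exponential sums, see \cite{erdelyi} and the references there.

\section{Applications}\label{sec_appl}

\subsection{Energy and force test errors}\label{sec_train}
Let $I$ be a set of sites and $\|v\|_{L^\infty}\le R$. At most $|\Lambda||I|$ terms of $V$ depend on $x_I$. Conditioning on the other positions shows that, under $\mu_v$,
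\begin{equation}\label{density}
e^{-2\beta R|\Lambda||I|}\le\text{ density of }x_I\ \le e^{2\beta R|\Lambda||I|}.
\end{equation}
So \eqref{test} is equivalent, up to a constant factor, to a bound on the mean square error of the site energy under the Gibbs density of any one lattice. A generalization error of the form $K^{-1}+J^{-1/2}$, as in \cite{hpss}, thus gives the rate $T^5(K^{-1}+J^{-1/2})^{\theta/2}$ in \eqref{main1}.

Forces do not determine $v$, since different site potentials can have the same sum $V$. Nevertheless the force error per particle suffices.

\begin{lemma}\label{lem_force}
Let $A,B$ depend only on positions and momenta, let $\tilde v\in C^1$, and put $\tilde V=\sum_i\tilde v(y_i)$. In Theorem~\ref{thm}{\rm(b)} and Theorem~\ref{thm_finite}, condition \eqref{test} may be replaced by
\[
\int|\nabla_{x_0}\tilde V-\nabla_{x_0}V|^2\,\mu_v\dd z\le c\,\epsilon^2\qquad\text{on one lattice with }L>2d,
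\]
where $\nabla_{x_0}$ is the gradient with respect to the particle at site $0$.
\end{lemma}

\begin{proof}
View $\omega\in\zset^D=(\zset^3)^\Lambda$ as a function on the sites of $\zset^3$ with support in $\Lambda$. Call two nonzero frequencies equivalent if they are translates of each other. The classes $[\omega]$ are finite, and $|\omega|$ and $q_\omega$ are constant on each class. Let $\phi=\tilde v-v$, and let $\Phi_{[\omega]}$ be the sum of its Fourier coefficients over $[\omega]$. With one representative from each class,
\[
\nabla_{x_0}(\tilde V-V)=\sum_{[\omega]}\Phi_{[\omega]}\sum_{a:\,\omega_a\ne0}\ii\,\omega_a\exp\Big(\ii\sum_{a'\in\Lambda}\omega_{a'}\cdot x_{a'-a}\Big).
\]
The exponentials are distinct because $L>2d$. Parseval's identity and \eqref{density}, with $I=\Lambda-\Lambda$, give $\sum_{[\omega]}|\omega|^2|\Phi_{[\omega]}|^2\le\epsilon^2$ if $c$ is small. Define $\phi'$ by removing the mean of $\phi$ and averaging its coefficients over each class. Then $v+\phi'$ satisfies \eqref{test}. All class sums of $Q(\phi-\phi')$ vanish, so $Q\tilde v$ and $Q(v+\phi')$ generate the same forces and Gibbs densities on every lattice. This remains true with rounding, which evaluates the forces at the rounded configuration.
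\end{proof}

\subsection{Green--Kubo coefficients}
The energy current at site $i$ in the first lattice direction is
\[
j_i^v:=-\sum_{a\in\Lambda}a_1\,p_{i+a}\cdot\nabla_av(y_i),
\]
where $\nabla_a$ acts on the argument with index $a$. Fix $c_0\ge1$ and define the truncated Green--Kubo integral for the thermal conductivity,
\[
\kappa_{\bar v|v}(S):=\beta^2\int_0^S\sum_{|i|\le c_0S}\int j_i^{\bar v}\big(z_t^{\bar v}(z_0)\big)\,j_0^{\bar v}(z_0)\,\mu_v(z_0)\dd z_0\dd t .
\]

\begin{corollary}\label{cor_gk}
Fix $\beta,\alpha>0$. For $\gamma$-almost every $v$ the following holds. Suppose that
\[
\limsup_{L\to\infty}|\kappa_{v|v}(S)-\kappa|=\mathcal O(S^{-\alpha})\qquad\text{as }S\to\infty
\]
for some number $\kappa$. For $\epsilon=2^{-k}$ let $\bar v$ be the completion of any $\tilde v$ that satisfies \eqref{test}, and let $S=\epsilon^{-\theta/(11+\alpha)}$. Then almost surely, as $k\to\infty$,
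\[
\limsup_{L\to\infty}|\kappa_{\bar v|v}(S)-\kappa|=\mathcal O\big(\epsilon^{\theta\alpha/(11+\alpha)}\big).
\]
\end{corollary}

Nothing is assumed about decay of correlations in the learned system. An estimate with the factor $e^{Ct}$ would give only the rate $(\log(1/\epsilon))^{-\alpha}$.

\begin{proof}
It suffices to treat $\|v\|_{C^2}\le R$ for each integer $R$. Take $T=2c_0S$ and $\epsilon$ small. On the event of Theorem~\ref{thm}(b) we also have $\|\bar v\|_{C^2}\le R+2$, see \eqref{close}. The forces are then bounded, so $|p_{t,i}|\le|p_{0,i}|+CT$ in both dynamics. In $j_i$, project the momenta onto a ball of radius $CT$ and the gradient onto a ball of radius $C$. By the Gaussian tails of $p_0$ this changes each correlation by at most $CT^2e^{-cT^2}$. After division by $CT$ the modified currents are observables of range $T$. So \eqref{main1} bounds the error of each current correlation by $CT^7\epsilon^\theta$, and
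\[
|\kappa_{\bar v|v}(S)-\kappa_{v|v}(S)|=\mathcal O(S^{11}\epsilon^\theta)=\mathcal O(S^{-\alpha}).
\]
The exceptional sets and events of these $\mathcal O(S^3)$ correlations have total measure $\mathcal O(S^3\epsilon_*)$, which is summable in $k$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Autocorrelations on all time scales}
Write $\langle f\rangle_S:=S^{-1}\int_0^\infty e^{-t/S}f(t)\dd t$.

\begin{corollary}
If $A=B$ and the bound \eqref{main2} holds on $[0,T]$, then
\[
\sup_{S>0}\big\langle|\Cor_v-\Cor_{\bar v}|^2\big\rangle_S\le C\,T^{10}\epsilon^{2\theta}+Ce^{-\sqrt T}+6\,\langle\Cor_v^2\rangle_{\sqrt T}.
\]
\end{corollary}

Thus decay of the true autocorrelation gives accuracy in the mean over every time horizon.

\begin{proof}
For $S\le\sqrt T$, splitting the integral at $t=T$ gives the first two terms. The square of a stationary autocorrelation is even, continuous and positive definite. By Bochner's theorem its mean $\langle\cdot\rangle_S$ equals $\int(1+S^2\zeta^2)^{-1}\nu(\mathrm d\zeta)$ for a positive measure $\nu$, and so does not increase with $S$. For $S\ge\sqrt T$ we therefore have
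\[
\langle|\Cor_v-\Cor_{\bar v}|^2\rangle_S\le2\langle\Cor_v^2\rangle_{\sqrt T}+2\langle\Cor_{\bar v}^2\rangle_{\sqrt T}\le6\langle\Cor_v^2\rangle_{\sqrt T}+4\langle|\Cor_v-\Cor_{\bar v}|^2\rangle_{\sqrt T}.\qedhere
\]
\end{proof}

\section{Proofs of the theorems}\label{sec_proof}

\subsection{Proof of Theorem \ref{thm_conc}}
We argue in three steps.
\begin{description}
\item[\it Step 1] splits the Cameron--Martin space of $w$ into local pieces.
\item[\it Step 2] bounds the relative entropy of exponential tilts.
\item[\it Step 3] deduces the moment bound.
\end{description}
We use the entropy form of the geometric Brascamp--Lieb inequality \cite{carlen,lehec}. Let $X$ be a random vector in a finite-dimensional Euclidean space $E$. For a subspace $E'$ with orthogonal projection $P_{E'}$, let $\mathcal R(E')$ be the relative entropy of the law of $P_{E'}X$ with respect to the standard Gaussian law on $E'$. Then, for $c_j\ge0$,
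\begin{equation}\label{BL}
\sum_jc_jP_{E_j'}\le\mathrm I\quad\Longrightarrow\quad\sum_jc_j\mathcal R(E_j')\le\mathcal R(E).
\end{equation}
The usual statement assumes equality on the left. The form above follows by adding the spectral decomposition of the difference, since $\mathcal R\ge0$.

\begin{proof}
{\it Step 1 (Local splitting).}
The Cameron--Martin space $\mathcal H$ of $w$ has the squared norm
\[
\|\phi\|_{\mathcal H}^2=\sum_\omega(\lambda_\omega^{-1}+\ell^{-2s})|\widehat\phi_\omega|^2 .
\]
The weight is comparable to $(\ell^{-2}+|\omega|^2)^s$, uniformly in $\ell\le1$. Hence $\|\phi\|^2_{\mathcal H}$ is comparable to $\sum_{|a|\le s}\ell^{2(|a|-s)}\|\partial^a\phi\|^2_{L^2}$, where $a$ runs over multi-indices. Take a smooth partition of unity $\psi_1,\dots,\psi_{n_\ell}$ with $n_\ell\le C\ell^{-D}$, supports in cubes of side $\ell$, bounded overlap, and $|\partial^a\psi_j|\le C\ell^{-|a|}$ for $|a|\le s$. Leibniz' rule gives
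\begin{equation}\label{split}
\sum_j\|\psi_j\phi\|_{\mathcal H}^2\le C_0\|\phi\|_{\mathcal H}^2 .
\end{equation}

Let $E_0$ be the real trigonometric polynomials up to a given degree. Put $E_j=\psi_jE_0$ and $E=E_1+\dots+E_{n_\ell}$, which contains $E_0$. Let $P_j$ be the $\mathcal H$-orthogonal projection onto $E_j$. For $\phi\in E$, \eqref{split} gives
\[
\|P_0\phi\|_{\mathcal H}^2=\sum_{j\ge1}\langle P_j\phi,\psi_jP_0\phi\rangle_{\mathcal H}
\le\Big(C_0\sum_{j\ge1}\|P_j\phi\|^2_{\mathcal H}\Big)^{1/2}\|P_0\phi\|_{\mathcal H}.
\]
Thus $C_0^{-1}P_0+\sum_{j\ge1}(\mathrm I-P_j)\le n_\ell\,\mathrm I$ on $E$. By \eqref{BL}, every random vector in $E$ with $\mathcal R(E)<\infty$ satisfies
\begin{equation}\label{factor}
\mathcal R(E_0)\le C_0\sum_{j\ge1}\big(\mathcal R(E)-\mathcal R(E\ominus E_j)\big).
\end{equation}

{\it Step 2 (Entropy of tilts).}
Write $w=X+w^\perp$, where $X$ is standard Gaussian in $E$ and $w^\perp$ is independent of $X$. For $\zeta\in\rset$ set $\Psi(\zeta)=\log\E e^{\zeta F(u+w)}$, and tilt the law of $w$ by $e^{\zeta F(u+w)-\Psi(\zeta)}$. Under the tilted law, $X$ has the density
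\[
f(\phi)=\E\,e^{\zeta F(u+\phi+w^\perp)-\Psi(\zeta)}
\]
with respect to the standard Gaussian law on $E$. For $j\ge1$, all functions in $E_j$ are supported in one cube of side $\ell$. So $\log f$ has oscillation at most $|\zeta|\delta$ on each translate of $E_j$.

A probability density proportional to $e^G$ has relative entropy $\int_0^1\vartheta\operatorname{Var}_\vartheta(G)\dd\vartheta\le(\operatorname{osc}G)^2/8$, where the variance refers to the density proportional to $e^{\vartheta G}$. By the chain rule, each difference in \eqref{factor} is an average of conditional relative entropies on translates of $E_j$. It is therefore at most $\zeta^2\delta^2/8$, and
\[
\mathcal R(E_0)\le C\zeta^2\delta^2\ell^{-D}.
\]

{\it Step 3 (Moments).}
The vector $P_0X$ is a partial sum of the Fourier series of $w$, and the tilt is bounded above and below. By martingale convergence, $\mathcal R(E_0)$ tends, as the degree grows, to the relative entropy of the tilted law of $w$. That entropy is $\zeta\Psi'(\zeta)-\Psi(\zeta)$. Hence $(\Psi(\zeta)/\zeta)'\le C\delta^2\ell^{-D}$, and integration from zero (Herbst's argument) gives
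\[
\Psi(\zeta)-\zeta\,\E F(u+w)\le C\zeta^2\delta^2\ell^{-D},\qquad\zeta\in\rset .
\]
This sub-Gaussian bound implies the stated moment bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm_query}}
We argue in three steps.
\begin{description}
\item[\it Step 1] bounds the contribution of one frequency to a covariance matrix.
\item[\it Step 2] compares the covariances of $g$ and $g_K$ on all tuples of grid points.
\item[\it Step 3] compares the laws of successively chosen evaluations.
\end{description}

\begin{proof}
By storing earlier values and adding unused evaluations, we may assume that $m\le\Omega^D$ and that exactly $m$ distinct points are used.

{\it Step 1 (One frequency).}
Fix a tuple $Y$ of $m$ distinct grid points, and let $\Sigma_Y$ be the covariance matrix of $(\nabla g(y))_{y\in Y}$. For $\mathbf c=(\mathbf c_y)_{y\in Y}\in\rset^{Dm}$ put
\[
\widehat{\mathbf c}(\omega)=\sum_{y\in Y}\mathbf c_ye^{\ii\omega\cdot y},\qquad f(\omega)=\omega\cdot\widehat{\mathbf c}(\omega),
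\qquad\text{so that}\quad \mathbf c^\top\Sigma_Y\mathbf c=\sum_\omega b_\omega|f(\omega)|^2 .
\]
We claim that for all $\omega$,
\begin{equation}\label{lev}
b_\omega|f(\omega)|^2\le Cm(\log\Omega)^2\rho(\omega)\,\mathbf c^\top\Sigma_Y\mathbf c .
\end{equation}
By \eqref{qb}, $b_\omega$ is comparable to $\min(\lambda_\omega,\epsilon^2)$.

The function $f$ lies in the complex span $\mathcal F$ of the exponentials $e^{\ii\omega\cdot y}$, $y\in Y$, and their products with the coordinates of $\omega$. This space is invariant under translations in $\omega$ and has dimension at most $(D+1)m$. Given $\omega$, let $W=\{\omega'\in\zset^D:|\omega'|_\infty\le|\omega|_\infty/4\}$, so that $|W|\ge c\langle\omega\rangle^D$. The squared moduli of an orthonormal basis of $\mathcal F|_W\subset\ell^2(W)$ have total sum at most $(D+1)m$. Hence there is $\omega^0\in W$ with
\[
|f_1(\omega^0)|^2\le\frac{(D+1)m}{|W|}\sum_{\omega'\in W}|f_1(\omega')|^2\qquad\text{for all }f_1\in\mathcal F .
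\]
Apply this to $f_1=f(\cdot+\omega-\omega^0)$. Since $b_{\omega'}\ge c\,b_\omega$ when $|\omega'-\omega|_\infty\le|\omega|_\infty/2$, we get
$b_\omega|f(\omega)|^2\le Cm\langle\omega\rangle^{-D}\mathbf c^\top\Sigma_Y\mathbf c$. This proves \eqref{lev} for $\langle\omega\rangle\le\Omega^{2s}$.

The function $\widehat{\mathbf c}$ has period $\Omega$ in each coordinate, so $f(\omega+\Omega\mathbf e_j)-f(\omega)=\Omega\,\widehat{\mathbf c}_j(\omega)$ for the unit vectors $\mathbf e_j$. Parseval's identity on $(\zset/\Omega\zset)^D$ then gives $|\mathbf c|^2\le C\sum_{\omega\in[0,2\Omega)^D}|f(\omega)|^2$. In this range $b_\omega\ge c\,\Omega^{-2s}$, so $|\mathbf c|^2\le C\Omega^{2s}\mathbf c^\top\Sigma_Y\mathbf c$. In particular $\Sigma_Y$ is invertible. For $\langle\omega\rangle>\Omega^{2s}$ we obtain
\[
b_\omega|f(\omega)|^2\le\lambda_\omega\,m|\omega|^2|\mathbf c|^2\le Cm\langle\omega\rangle^{3-2s}\,\mathbf c^\top\Sigma_Y\mathbf c ,
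\]
which implies \eqref{lev} because $2s-3>D$.

{\it Step 2 (All tuples).}
Given its frequencies, $g_K$ is Gaussian, and the corresponding covariance matrix satisfies
\[
\mathbf c^\top\Sigma_Y'\mathbf c=\frac1K\sum_{k=1}^K\frac{b_{\omega_k}|f(\omega_k)|^2}{\rho(\omega_k)} .
\]
By \eqref{lev}, $\Sigma_Y^{-1/2}\Sigma_Y'\Sigma_Y^{-1/2}$ is the average of $K$ independent positive semidefinite matrices of size $Dm$, with mean $\mathrm I$ and norm at most $\Gamma=Cm(\log\Omega)^2$. By the matrix Chernoff inequality \cite[Theorem 1.1]{tropp}, such an average differs from $\mathrm I$ in norm by more than $\zeta\le1$ with probability at most $2Dm\,e^{-K\zeta^2/(3\Gamma)}$.

Take $\zeta=Cm(\log\Omega)^{3/2}K^{-1/2}$ with $C$ large. We may assume $\zeta\le1/2$, since otherwise the theorem is trivial. There are at most $\Omega^{Dm}$ tuples. So, outside an event of probability at most $\Omega^{-1}$,
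\begin{equation}\label{spec}
(1-\zeta)\Sigma_Y\le\Sigma'_Y\le(1+\zeta)\Sigma_Y\qquad\text{for all }Y .
\end{equation}

{\it Step 3 (Successive evaluations).}
Fix frequencies that satisfy \eqref{spec}. Let $Y(\mathbf a)$ be the tuple chosen by the procedure when the successive values are $\mathbf a\in\rset^{Dm}$. Applied to a field, the procedure chooses $Y$ exactly when the gradients $\mathbf a$ of that field on $Y$ satisfy $Y(\mathbf a)=Y$. The vector of values therefore has the density $\mathcal N(\mathbf a;\Sigma_{Y(\mathbf a)})$ for $g$ and $\mathcal N(\mathbf a;\Sigma'_{Y(\mathbf a)})$ for $g_K$, where $\mathcal N$ is the centered normal density. By \eqref{spec}, the ratio of the second density to the first is at least
\[
(1+\zeta)^{-Dm/2}\exp\big(-\zeta\,\mathbf a^\top\Sigma_{Y(\mathbf a)}^{-1}\mathbf a\big)\ge1-\tfrac12\zeta Dm-\zeta\,\mathbf a^\top\Sigma_{Y(\mathbf a)}^{-1}\mathbf a .
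\]
The first density is a product of successive conditional normal densities. Under it, the quadratic form is the sum of the squares of $Dm$ standardized innovations and has mean $Dm$. The total variation distance is thus at most $\frac32\zeta Dm$. Averaging over the frequencies proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}
We argue in five steps.
\begin{description}
\item[\it Step 0] introduces a finite family of small systems, called cells.
\item[\it Step 1] shows that their correlation functions satisfy the hypothesis of Theorem~\ref{thm_conc}.
\item[\it Step 2] defines $\mathcal E$ and finds one auxiliary potential $u$ that serves both $v$ and $\bar v$.
\item[\it Step 3] reduces a system of any size to a cell.
\item[\it Step 4] adds up the errors.
\end{description}
Steps 0--3 are written for $0\le h\le cT^{-6}$, where $h=0$ means the exact flow, so that they also apply to Theorem~\ref{thm_finite}.

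\begin{proof}
{\it Step 0 (Cells).}
Correlation functions are bounded by one. We may therefore assume that $\epsilon$ is small and that $T\le\epsilon^{-\theta}\le\epsilon^{-1/2}$. Let $M=\lceil C_1T\rceil$, with $C_1$ chosen in Step 3. Then $2d\le M$ and $4M\le1/\epsilon$.

A \emph{cell} is either a periodic lattice $\mathbb L$ with $L\le1/\epsilon$, or the cube $\{i\in\zset^3:|i|\le M\}$. An environment $y_i$ is \emph{inner} if $i+\Lambda$ lies in the cell. It is a \emph{boundary} environment if $i+\Lambda$ meets both the cell and its complement. Let $N$ count the environments of both kinds, and let $\partial$ be the set of sites outside the cell that belong to a boundary environment. For a periodic cell $N=n$ and $\partial=\emptyset$. For the cube $N\le CT^3$ and $|\partial|\le CT^2$.

Fix a smooth function $\varphi:\rset\to[-R-3,R+3]$ that is the identity on $[-R-2,R+2]$. For $u,v\in C^2$ and frozen positions $x_\partial=\xi$, give the particles of the cell the Hamiltonian
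\[
H^\xi_{v,u}:=\frac{|p|^2}2+\sum_{\text{inner}}\varphi\big(v(y_i)\big)+\sum_{\text{boundary}}\varphi\big(u(y_i)\big).
\]
Let $\mu^\xi_{v,u}$ be its Gibbs density, $z'_t$ its dynamics with step $h$, and $\mathcal S_v$ its set \eqref{Sset}. Define
\begin{equation}\label{Fdef}
F^\xi_{u,t}(v):=\int_{\mathcal S_v}A_{\varphi\circ v}(z'_t)\,B_{\varphi\circ v}(z_0)\,\mu^\xi_{v,u}(z_0)\dd z_0 .
\end{equation}
For large $C_1$, all environments that enter $A$ and $B$ are inner. The function \eqref{Fdef} is bounded by one and jointly Borel in $(u,v,\xi)$.

We also use an elementary bound. If $\mu_\vartheta$ is the Gibbs density of $(1-\vartheta)H_0+\vartheta H_1$, then differentiation in $\vartheta$ gives
\begin{equation}\label{interp}
\|\mu_1-\mu_0\|_{L^1}\le2\beta\sup_{0\le\vartheta\le1}\int|H_1-H_0|\,\mu_\vartheta\dd z .
\end{equation}

{\it Step 1 (Local changes).}
Let $v-v'$ be supported in a closed cube $U$ of side $\ell$. We show that
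\begin{equation}\label{local}
|F^\xi_{u,t}(v)-F^\xi_{u,t}(v')|\le CNT\ell^{D-1},
\end{equation}
uniformly in $u,v,v',\xi$ and $t\le T$. All terms of the potential energy are bounded by $R+3$. As in \eqref{density}, inner environments thus have densities bounded by $C$ under $\mu^\xi_{v,u}$, under $\mu^\xi_{v',u}$, and under the interpolating densities. By \eqref{interp},
\begin{equation}\label{static}
\|\mu^\xi_{v,u}-\mu^\xi_{v',u}\|_{L^1}\le CN\ell^D .
\end{equation}
Let $\mathcal A_v$ be the set of $z_0\in\mathcal S_v$ for which some inner environment of the $v$-path visits $U$ by time $T$, and define $\mathcal A_{v'}$ likewise. By \eqref{hit} and \eqref{static}, both sets have $\mu^\xi_{v,u}$-measure at most $CNT\ell^{D-1}$.

If $z_0\in\mathcal S_v\setminus\mathcal A_v$, the two Hamiltonians agree near the $v$-path. This path is then also the $v'$-path, with the same energies and the same values of the observables. The same holds with $v$ and $v'$ exchanged. If $z_0$ lies in neither $\mathcal S_v$ nor $\mathcal S_{v'}$, it contributes to neither integral. So the two integrands, including the indicator functions but not the densities, agree outside $\mathcal A_v\cup\mathcal A_{v'}$. With \eqref{static} this proves \eqref{local}.

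{\it Step 2 (The exceptional set).}
Let $\mathcal T=\epsilon\zset\cap[0,T]$. For each cell put $k=\lceil(\log\epsilon)^2\rceil+|\partial|$, so that $k\le CT^2$. Call a pair $(u,v)$ \emph{good} if $\|v-u\|_{C^2}\le\epsilon^\theta$ and, for every cell and every $t\in\mathcal T$,
\begin{equation}\label{good}
\big\|F^\xi_{u,t}(v)-\E F^\xi_{u,t}(u+w)\big\|_{L^k(\mathrm d\xi)}\le C_2\sqrt k\,NT\epsilon^\theta .
\end{equation}
Here $\mathrm d\xi$ is normalized Lebesgue measure, and the norm is an absolute value when $\partial=\emptyset$. We claim that
\begin{equation}\label{goodprob}
\Prob\big((u,u+w)\text{ is not good}\big)\le C\epsilon_*^4\qquad\text{for every }u\in C^2 .
\end{equation}

By \eqref{local}, Theorem~\ref{thm_conc} and Fubini's theorem, the $k$th power of the left side of \eqref{good}, at $v=u+w$, has mean at most $(C\sqrt kNT\epsilon^\theta)^k$. For large $C_2$, Markov's inequality shows that \eqref{good} fails with probability at most $e^{-7k}\le\epsilon_*^7$. There are at most $C\epsilon^{-3}\le C\epsilon_*^{-3}$ choices of cell and time.

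Next, the derivatives of $w$ of order at most three have variances bounded by
\[
C\sum_\omega\min(\ell^{2s},\langle\omega\rangle^{-2s})\langle\omega\rangle^6\le C\ell^{2s-D-6}\le C\ell^D .
\]
The Sobolev embedding $W^{3,D+1}\subset C^2$ gives $\E\|w\|_{C^2}^{k'}\le(C\sqrt{k'}\,\ell^{D/2})^{k'}$ for $k'\ge D+1$. Markov's inequality with $k'=c\ell^{-2}$ yields
\begin{equation}\label{wsmall}
\Prob(\|w\|_{C^2}>\epsilon^\theta)\le e^{-c\ell^{-2}}\le C\epsilon_*^4 .
\end{equation}
This proves \eqref{goodprob}. The same argument gives \eqref{wsmall} for $g$.

Let $r$ be an independent Gaussian field with spectrum $\epsilon^2q_\omega^2$. Suppose that $v$ has the law $\gamma$, and put $u=Qv+r$. Since $\lambda_\omega(1-q_\omega)=\epsilon^2q_\omega$, the cross spectrum of $u$ and $v-u$, and the spectrum of $v-u$, are
\[
q_\omega(1-q_\omega)\lambda_\omega-\epsilon^2q_\omega^2=0
\qquad\text{and}\qquad
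(1-q_\omega)^2\lambda_\omega+\epsilon^2q_\omega^2=\epsilon^2q_\omega .
\]
So $v-u$ is independent of $u$ and has the law of $w$. By \eqref{goodprob} and Markov's inequality, the set
\[
\mathcal E:=\big\{v:\ \Prob_r\big((Qv+r,v)\text{ is not good}\big)>\epsilon_*^2\big\}
\]
satisfies $\gamma(\mathcal E)\le C\epsilon_*^2$.

Now fix $v\notin\mathcal E$ and any $\tilde v$ with \eqref{test}. In the Cameron--Martin space of $r$, the function $Q(\tilde v-v)$ has norm $\|\tilde v-v\|_{L^2}/\epsilon\le1$. The law of $Q\tilde v+r$ thus has a density with respect to the law of $Qv+r$, with second moment at most $e$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{shift}
\Prob_r\big((Q\tilde v+r,v)\text{ is not good}\big)\le\sqrt e\,\epsilon_* .
\end{equation}
In case (a) take $\tilde v=\bar v$. Since $\bar v\notin\mathcal E$ and $\sqrt e\,\epsilon_*+\epsilon_*^2<1$, there is a $u$ such that
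\begin{equation}\label{common}
(u,v)\text{ and }(u,\bar v)\text{ are both good}.
\end{equation}
In case (b), \eqref{qb} allows us to write $g=r+w$ with independent terms. Then $\bar v=u+w$ with $u=Q\tilde v+r$. By \eqref{goodprob} and \eqref{shift}, property \eqref{common} holds with probability at least $1-C\epsilon_*$.

From here on we assume \eqref{common}. It implies
\begin{equation}\label{close}
\|u-v\|_{C^2}\le\epsilon^\theta,\qquad\|\bar v-v\|_{C^2}\le2\epsilon^\theta .
\end{equation}
In particular $u,v,\bar v$ have $C^2$ norms at most $R+2$, and $\varphi$ leaves them unchanged.

{\it Step 3 (Reduction to a cell).}
If $L\ge4M$ we use the cube, which together with $\partial$ embeds in $\mathbb L$. Otherwise we use the periodic cell $\mathbb L$. In both cases $N\le CT^3$. Let $v'$ be $v$ or $\bar v$. Let $z_t$ be the dynamics of $v'$ on $\mathbb L$, with or without rounding of the argument of $\nabla v'$. Let $z_t'$ be the dynamics of $H^\xi_{v',u}$ with the same initial data, where $\xi$ consists of the initial positions in $\partial$. We compare them by the classical light cone argument \cite{marchioro}.

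Let $e_j(t)$ be the largest distance between the two positions of a particle with $|i|\le M-jd$. For a periodic cell take the maximum over all particles, for every $j$. The torus is bounded, so $e_0\le C$. Let $\nu_0$ be Lebesgue measure and $\nu_h=h\sum_{k\ge0}\delta_{(k+1/2)h}$. A particle counted in $e_{j+1}$ belongs only to inner environments, and all their sites are counted in $e_j$. Integrating the equations of motion twice gives
\[
e_{j+1}(t)\le C_3\int_{[0,t]}(t-\tau)\big(e_j(\tau)+\Omega^{-1}\big)\,\nu_h(\mathrm d\tau),
\]
where $C_3\ge1$ depends only on $\Lambda$ and $R$. With $\alpha=4C_3$ and $h\le1$,
\[
\int_{[0,t]}(t-\tau)e^{-\alpha(t-\tau)}\nu_h(\mathrm d\tau)\le\alpha^{-2}+h\alpha^{-1}\le\frac1{2C_3}.
\]
The numbers $\bar e_j=\sup_{t\le T}e^{-\alpha t}e_j(t)$ thus satisfy $\bar e_{j+1}\le(\bar e_j+\Omega^{-1})/2$, and so $\bar e_j\le C2^{-j}+\Omega^{-1}$.

Take $j=\lfloor(M-T)/d\rfloor-1$, so that $e_j$ covers all sites with $|i|\le T+d$. The arguments of $A$, including the momenta, then differ by at most $CTe^{\alpha T}(2^{-j}+\Omega^{-1})$. We fix $C_1$ so large that this is at most $Ce^{-T}\le C\epsilon$. For all initial data we obtain
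\begin{equation}\label{cone}
|A_{v'}(z_t)B_{v'}(z_0)-A_{v'}(z_t')B_{v'}(z_0)|\le C\epsilon .
\end{equation}
Rounding inside the observables adds at most $C/\Omega\le C\epsilon$.

We next bound the complement of $\mathcal S_{v'}$, which is empty if $h=0$. Let $h>0$, and suppose that all initial momenta in the cell have length at most $T$. This fails with probability at most $CT^3e^{-\beta T^2/4}\le C\epsilon$. Since forces are bounded, the momenta stay below $CT$. Consider a full step with momenta $p^-,p^+$ before and after the kick, and with force $f$ at the kick. The kinetic energy changes by $hf\cdot(p^-+p^+)/2$. By Taylor expansion at the position of the kick, the potential energy changes by the opposite amount up to $CNh^2T^2$. Within a step the energy varies by at most $CNhT$. The total variation of the energy from its initial value is therefore at most $CNhT^3\le ChT^6\le1$, provided the constant in $h\le cT^{-6}$ is small. Hence $\mu^\xi_{v',u}(\mathcal S_{v'})\ge1-C\epsilon$.

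Under $\mu_v$, the conditional density of the cell given $x_\partial=\xi$ is $\mu^\xi_{v,v}$. By \eqref{interp} and \eqref{close}, it differs from $\mu^\xi_{v',u}$ by at most $CN\epsilon^\theta$ in $L^1$. Let $\mu_v^\partial$ be the density of $x_\partial$ under $\mu_v$. Combining these estimates,
\begin{equation}\label{reduce}
\Big|\int A_{v'}(z_t)B_{v'}(z_0)\,\mu_v\dd z_0-\int F^\xi_{u,t}(v')\,\mu_v^\partial(\xi)\dd\xi\Big|\le CN\epsilon^\theta .
\end{equation}
For the exact flow without rounding, \eqref{reduce} also holds for every periodic cell, because then $z_t=z_t'$.

{\it Step 4 (Sum of the errors).}
By \eqref{density}, $\mu_v^\partial\le e^{C|\partial|}\le e^{Ck}$. The expectation in \eqref{good} is the same for the two pairs in \eqref{common}. Jensen's inequality therefore gives, for $t\in\mathcal T$,
\begin{equation}\label{holder}
\int|F^\xi_{u,t}(v)-F^\xi_{u,t}(\bar v)|\,\mu_v^\partial\dd\xi
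\le\|\mu_v^\partial\|_{L^\infty}^{1/k}\,\|F^\xi_{u,t}(v)-F^\xi_{u,t}(\bar v)\|_{L^k(\mathrm d\xi)}
\le C\sqrt k\,NT\epsilon^\theta .
\end{equation}
Now let $h=0$. The arguments of $A$ move with speed at most $C(T+\max_{|i|\le T+d}|p_{0,i}|)$, whose mean is at most $CT$. So $\Cor_v$ and $\Cor_{\bar v|v}$ change by at most $CT\epsilon$ over a time $\epsilon$. With \eqref{reduce} and \eqref{holder},
\begin{equation}\label{sum}
\sup_{t\le T}|\Cor_v(t)-\Cor_{\bar v|v}(t)|\le C\sqrt k\,NT\epsilon^\theta .
\end{equation}
Since $k\le CT^2$ and $N\le CT^3$, this proves \eqref{main1}.

The bound \eqref{main3} is trivial if $L>1/\epsilon$. Otherwise use \eqref{sum} for the periodic cell, where $N=n$ and $\sqrt k\le C\log(1/\epsilon)$, and add $\|\mu_v-\mu_{\bar v}\|_{L^1}\le Cn\epsilon^\theta$, which follows from \eqref{interp} and \eqref{close}.

For \eqref{main2} we use Dobrushin's comparison theorem \cite[Proposition 8.8 and Theorem 8.20]{georgii}. If $\beta|\Lambda|^2\|v\|_{L^\infty}\le1/2$, the interdependence matrix of $\mu_v$ has row sums at most $1/2$. Then, for every continuous site potential $v'$ and every set $I$ of sites, the marginals on $I$ satisfy
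\begin{equation}\label{dob}
\|\mu_v^I-\mu_{v'}^I\|_{L^1}\le C|I|\,\|v-v'\|_{L^\infty}.
\end{equation}
By \eqref{cone}, the common integrand of $\Cor_{\bar v}$ and $\Cor_{\bar v|v}$ is within $C\epsilon$ of a function bounded by one that depends on at most $CT^3$ sites. Hence $|\Cor_{\bar v}-\Cor_{\bar v|v}|\le CT^3\epsilon^\theta$, and \eqref{main2} follows from \eqref{main1}.
\end{proof}

\subsection{Proof of Theorem \ref{thm_finite}}
We argue in two steps.
\begin{description}
\item[\it Step 1] treats the Gaussian field $g$.
\item[\it Step 2] replaces $g$ by $g_K$.
\end{description}

\begin{proof}
{\it Step 1 (Infinite width).}
Let $\bar\Cor^h_\infty(t)$ be $\bar\Cor^h_K(t)$ with $g$ in place of $g_K$. Carry out Steps 0--3 above with the given $h$ and with $\mathcal T=\{t\}$. This defines $\mathcal E$. By \eqref{reduce} and \eqref{holder}, we have $|\Cor^h_v(t)-\bar\Cor^h_\infty(t)|\le CT^5\epsilon^\theta$ with probability at least $1-C\epsilon_*$. Since $\epsilon_*\le\epsilon\le\epsilon^{2\theta}$,
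\begin{equation}\label{infw}
\E|\Cor^h_v(t)-\bar\Cor^h_\infty(t)|^2\le CT^{10}\epsilon^{2\theta}.
\end{equation}
With positive probability both \eqref{close} and $\|g\|_{C^2}\le\epsilon^\theta$ hold. The nonrandom function $Q\tilde v=\bar v-g$ therefore satisfies $\|Q\tilde v-v\|_{L^\infty}\le3\epsilon^\theta$. Under the temperature condition, \eqref{cone} and \eqref{dob} show that \eqref{infw} remains true when the network dynamics starts from $\mu_{Q\tilde v}$.

{\it Step 2 (Finite width).}
Let $\mu$ be the initial density of the network dynamics. In both cases it does not depend on $g_K$. Let $G(z_0)$ be the product of the two observables along the network path from $z_0$, minus $\Cor^h_v(t)$. Then $|G|\le2$ and
\[
|\Cor^h_v(t)-\bar\Cor^h_K(t)|^2=\iint G(z_0)\,G(z_0')\,\mu(z_0)\,\mu(z_0')\dd z_0\dd z_0' ,
\]
and the same identity holds with $g$ in place of $g_K$. There are at most $T/h+1$ kicks, and each transmits information over at most $d$ lattice spacings. So, for fixed $z_0,z_0'$ and any $L$, the product $G(z_0)G(z_0')$ is computed from $m\le C(T/h)^4$ successive evaluations of $\nabla g_K$ at grid points. Since $\log\Omega\le CT$ and $\Omega^{-1}\le\epsilon$, Theorem~\ref{thm_query} and Fubini's theorem give
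\[
\E|\Cor^h_v(t)-\bar\Cor^h_K(t)|^2\le\E|\Cor^h_v(t)-\bar\Cor^h_\infty(t)|^2+C(T/h)^8T^{3/2}K^{-1/2}+C\epsilon .
\]
Together with \eqref{infw} this proves \eqref{main4}.
\end{proof}

\begin{remark}
A smooth perturbation that is chosen independently of $v$ needs no completion. If $\sum_\omega|\widehat\phi_\omega|^2/\lambda_\omega\le1$ and $\|\phi\|_{L^2}\le\epsilon$, the Cameron--Martin formula gives $\gamma\{v:v+\phi\in\mathcal E\}\le(e\,\gamma(\mathcal E))^{1/2}$. Theorem~\ref{thm}{\rm(a)} then applies to $\bar v=v+\phi$ for all $v$ with $\|v\|_{C^2}\le R$ outside a set of measure $C\epsilon_*^{1/2}$.
\end{remark}

\begin{remark}\label{rem_scope}
The theorems concern typical many-body potentials and make no claim about a prescribed potential, such as the Lennard-Jones potential in \cite{tupper}. They do not cover a trained network without its completion, and the completion uses the parameters $s$ and $\sigma$ of $\gamma$. Theorem~\ref{thm_finite} compares two Verlet simulations with the same step and does not estimate the time discretization error. We do not claim that the exponents are optimal.
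\end{remark}

\end{document}
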